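# Sharp Exponents for Steering a Random Actions Model by Switching the Trust Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random actions model of opinion dynamics, the agents eventually herd on one of two actions. We ask whether a controller can decide which, if all it may do is select the trust matrix before each round from a fixed finite family of rooted matrices. The answer is governed by one constant $c$ of the family. As the step size $\alpha$ tends to zero, the smallest probability of herding on action 0 from a common initial opinion $\gamma\in(0,1)$ is $\exp\{-(2c\arcsin\sqrt\gamma+o(1))/\sqrt\alpha\}$, and the largest expected herding time is $\exp\{(\pi c/2+o(1))/\sqrt\alpha\}$. We prove that $c>0$ unless the family satisfies an explicit identity, and we compute $c$ to first order for small perturbations of one matrix. With step sizes $\kappa/\log^2t$, herding is almost sure if $\kappa>(\pi c/2)^2$, and can be prevented with positive probability if $\kappa<(\pi c/2)^2$.

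## I. Introduction

In the Random Actions (RA) model of Leshem and Scaglione [1], agents see each other's actions but not each other's opinions. Agent $i$ takes an action $a_{t,i}\sim\mathrm{Bernoulli}(x_{t,i})$, and the opinions are updated by
$$x_{t+1}=(1-\alpha)x_t+\alpha Wa_t ,$$
where $W$ is a stochastic trust matrix. Abrahamsson, Danev and Larsson [2] gave a complete proof that $x_t$ converges almost surely to $\mathbf 0$ or $\mathbf 1$ on a strongly connected network, and went on to treat reducible networks. They emphasize that the limit cannot be predicted, and they raise the problem of time-variant weights and step sizes.

Time-variant weights suggest a different question. An online platform decides whose actions are shown to whom, and it decides on the basis of what it has observed. Suppose that it never falsifies an action and must fix $W$ before the actions of the round are drawn. *Can it choose the herd, and how reliably?* Suppose, moreover, that all agents start with the same opinion $\gamma$. In the DeGroot model [3], no choice of weights would move them. In the RA model, every schedule of matrices fixed in advance gives $\mathbb Ex_t=\gamma\mathbf 1$. We show that feedback changes this completely.

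Earlier results on the RA model allow random trust matrices that are independent of the actions [1, Corollary 2]. General step sizes with a fixed matrix are covered by the theory of interacting reinforced processes [4], [5]. Among related models, Huang [6] studies noisy consensus on switching directed graphs, and Touri and Langbort [7] study state-dependent averaging under a balance condition. Closest to our setting is the voter model with an adaptive adversary of Berenbrink et al. [8]. They bound the consensus time when the degrees are preserved, and observe that it can otherwise be super-exponential in the number of nodes. Control through edge weights in a deterministic model is considered in [9], and control of signal precision in sequential learning in [10].

The mechanism at work here is a rectification of noise, as in Parrondo's paradox [11] and in feedback ratchets [12]. A related bias of order $\sqrt\alpha$ is known for nonsmooth stochastic approximation [13].

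## II. Contributions

We determine the exponents of the best possible steering and of the longest possible delay, for every finite family of rooted trust matrices. To our knowledge, neither has been studied for the RA model. Both exponents are of order $1/\sqrt\alpha$, rather than the order $1/\alpha$ usual for large deviations of small-step recursions. We also identify the families that cannot be steered, which we call *fair*. Table I summarizes the results.

**Table I.** Optimal control with a fixed finite family of rooted matrices. Asymptotics are for $\alpha\to0$.

| | Fair family ($c=0$) | Any other family ($c>0$) |
|---|---|---|
| Least probability of a herd at 0, from $\gamma\mathbf 1$ (Theorem 1) | $1-\gamma$ | $e^{-(2c\arcsin\sqrt\gamma+o(1))/\sqrt\alpha}$ |
| Greatest expected herding time (Theorem 2) | $e^{o(1/\sqrt\alpha)}$ | $e^{(\pi c/2+o(1))/\sqrt\alpha}$ |
| Herding guaranteed for $\alpha_t=\kappa/\log^2t$ (Theorem 3) | for all $\kappa$ | yes above $\kappa=(\pi c/2)^2$, no below |

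Section III defines the model and the constant $c$. Section IV proves the three theorems in the table, together with a first-order formula for $c$ (Theorem 4). Sections V and VI discuss the results, and the Appendix proves the lemmas.

## III. Models and Definitions

For $x\in\mathbb R^N$, let $\min x$ and $\max x$ be the extreme entries, let $\operatorname{osc}x=\max x-\min x$, and let $\|x\|$ be the maximum norm.

### A. The RA model with switching

An entry $w_{ij}>0$ of a row-stochastic matrix $W$ is an edge from $j$ to $i$. We call $W$ *rooted* if some agent has a directed path to every other agent. In the terminology of [2], the poset of components has a single maximal element. A rooted matrix has a unique stationary probability vector $\nu$, and $e^{r(W-I)}\to\mathbf 1\nu^T$ exponentially fast as $r\to\infty$.

Throughout, $\mathcal W$ is a fixed finite family of rooted $N\times N$ matrices, and $x_1\in(0,1)^N$ is deterministic. The model is
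$$x_{t+1}=(1-\alpha_t)x_t+\alpha_tW_ta_t, \tag{1}$$
with deterministic nonincreasing step sizes $\alpha_t\in(0,1/2]$ whose sum diverges. Let $\mathcal F_t=\sigma(a_1,\dots,a_{t-1})$. A *rule* selects an $\mathcal F_t$-measurable $W_t\in\mathcal W$ for every $t$. Given $\mathcal F_t$, the actions $a_{t,i}$ are independent and $\mathrm{Bernoulli}(x_{t,i})$.

The agents *herd at* $m\in\{0,1\}$ if $a_t=m\mathbf 1$ for all large $t$, which implies $x_t\to m\mathbf 1$. The *herding time* $\tau$ is the first time from which this holds. The model is symmetric under interchange of 0 and 1, so each statement below has a mirror image.

The family is *fair* if there is a probability vector $\nu$ such that
$$\nu^TW'W=\nu^TW\qquad\text{for all }W,W'\in\mathcal W. \tag{2}$$
If $\mathcal W$ contains an invertible matrix, this says that all its members have the same stationary vector.

We measure opinions on the angular scale
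$$\phi(\gamma)=2\arcsin\sqrt\gamma,\qquad u(x)=\phi(\min x),\qquad v(x)=\phi(\max x).$$
Thus $\phi'(\gamma)=(\gamma(1-\gamma))^{-1/2}$ and $\phi(1/2)=\pi/2$. We also put
$$\gamma^*(x)=\sup_\Psi\,\min(\Psi x),$$
where $\Psi$ ranges over finite products of matrices $e^{r(W-I)}$ with $r\ge0$ and $W\in\mathcal W$. This is the highest consensus value that can be approached without noise. It lies in $[\min x,\max x]$, so $\gamma^*(\gamma\mathbf 1)=\gamma$.

### B. The steering constant

Let $B$ be a standard Brownian motion in $\mathbb R^N$. A *control* is a $\mathcal W$-valued process $(W_r)$ that is progressively measurable for the filtration of $B$. It drives the diffusion
$$dy_r=(W_r-I)y_r\,dr+W_r\,dB_r,\qquad y_0=0. \tag{3}$$
For constant $W_r=W$, the generator is $\mathcal L_W=((W-I)y)\cdot\nabla+\frac12\operatorname{tr}(WW^T\nabla^2)$. Define
$$J_T(\theta)=\inf_{\text{controls}}\mathbb E\,e^{-\theta\min y_T},\qquad c=c(\mathcal W)=\sup\{\theta>0: J_T(\theta)<1\text{ for some }T\},$$
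with $c=0$ if the set is empty.

## IV. Results

The proofs proceed as follows. We cut time into blocks of about $T/\alpha$ steps. During one block, the model started near $\gamma\mathbf 1$ looks like (3) multiplied by $\sqrt{\alpha\gamma(1-\gamma)}$, and the map $\phi$ removes the dependence on $\gamma$. For $\theta<c$, some rule then makes $e^{-\theta u/\sqrt\alpha}$ a supermartingale along the blocks. For $\theta>c$, every rule makes $e^{-\theta v/\sqrt\alpha}$ a submartingale. These estimates hold up to distance $O(\alpha)$ from the corners $\mathbf 0$ and $\mathbf 1$, where the trapping argument of [2] takes over.

The *$T$-block* starting at $s$ is the shortest interval $[s,s')$ with $\sum_{s\le t<s'}\alpha_t\ge T$. On it we write
$$x_t=\Phi_tx_s+n_t,\qquad \Phi_t=A_{t-1}\cdots A_s,\qquad A_t=(1-\alpha_t)I+\alpha_tW_t .$$
The *noise* of the block is $\zeta=\max_{s\le t\le s'}\|n_t\|$. Put $T_0=2N|\mathcal W|$.

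**Lemma 1.** *There is $\beta\in(0,1)$ such that, for every rule and every $T$-block with $T\ge T_0$,*
$$\operatorname{osc}(\Phi_{s'}x)\le(1-\beta)\operatorname{osc}x\quad\text{for all }x,\qquad \mathbb P(\zeta>r\mid\mathcal F_s)\le2Ne^{-r^2/(C_T\alpha_s)},$$
*where $C_T$ depends only on $T$.*

The next lemma involves the function $g_{\alpha,N}(\gamma)=\prod_{j\ge0}(1-(1-\alpha)^j\gamma)^N$ of [2], which is positive for $\gamma<1$.

**Lemma 2.** *Let $\max x_s\le\gamma<1$. Under every rule, the conditional probability that all actions from time $s$ onward are 0 is at least $g_{\alpha,N}(\gamma)$ if $\alpha_t\equiv\alpha$. It is at least $e^{-4N\gamma/\alpha_s}$ if $\gamma\le1/2$ and $1/\alpha_{t+1}-1/\alpha_t\le1/2$ for all $t\ge s$.*

We need the following facts about the diffusion.

**Lemma 3.**

*(i) For each $q$, $\mathbb Ee^{q\operatorname{osc}y_T}$ is bounded uniformly over $T$ and all controls. Moreover, $J_{T+T'}(\theta)\le J_T(\theta)J_{T'}(\theta)$.*

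*(ii) The constant $c$ is finite. If $0<\theta<c$, then $J_T(\theta)<1/2$ for some $T\ge T_0$. If $\theta>c$, then $\inf_{\text{controls}}\mathbb Ee^{-\theta\max y_T}\to\infty$ as $T\to\infty$.*

*(iii) $c=0$ if and only if $\mathcal W$ is fair.*

An interval of times is *$(\alpha,\eta)$-regular* if $\alpha\le\eta$ and $(1-\eta)\alpha\le\alpha_t\le\alpha$ on it. The central estimate transfers Lemma 3 to the model (1).

**Lemma 4.** *For each positive $\theta\ne c$ there are $T\ge T_0$, $R\ge1$ and $\eta>0$ such that the following holds on every $(\alpha,\eta)$-regular $T$-block $[s,s')$.*

*(i) If $\theta<c$ and $\min x_s\in[R\alpha,1-R\alpha]$, then some rule gives*
$$\mathbb E\big[e^{-\theta(u(x_{s'})-u(x_s))/\sqrt\alpha}\mid\mathcal F_s\big]\le1/2 .$$

*(ii) If $\theta>c$ and $\max x_s\in[R\alpha,1-R\alpha]$, then every rule gives*
$$\mathbb E\big[e^{-\theta(v(x_{s'})-v(x_s))/\sqrt\alpha}\mid\mathcal F_s\big]\ge2 .$$

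Part (ii) limits the controller's ability to keep the opinions out of the corners
$$\mathcal C(\delta)=\{x:\max x<\delta\ \text{ or }\ \min x>1-\delta\}.$$

**Lemma 5.** *Let $\theta>c$ and $\gamma\in(0,1)$. There are $R,\eta>0$ such that, under every rule and on every $(\alpha,\eta)$-regular interval $[s,s+\alpha^{-2}]$, the following holds conditionally on $\mathcal F_s$.*

*(i) If $\max x_s\le\gamma$, then $\max x_t<R\alpha$ for some $t$ in the interval with probability at least $e^{-\theta\phi(\gamma)/\sqrt\alpha}$.*

*(ii) For any $x_s$, the set $\mathcal C(R\alpha)$ is visited during the interval with probability at least $e^{-\pi\theta/(2\sqrt\alpha)}$.*

Part (i) of Lemma 4 gives a matching way to hold the opinions in the interior.

**Lemma 6.** *Let $0<\theta<c$. There are $T,\varepsilon,\eta>0$ with the following property. Let $[t_k,t_{k+1})$, $k\ge0$, be consecutive $T$-blocks and put $\ell_k=\alpha_{t_k}^{-1/2}$. Suppose that $\ell_0\ge1/\eta$, that $\ell_{k+1}-\ell_k\le\eta$ for all $k$, and that $\|x_{t_0}-\frac12\mathbf 1\|\le\varepsilon/2$. Then there are a rule and a random index $k^*\in\{1,2,\dots,\infty\}$ such that $x_{t_k}\in[\varepsilon,1-\varepsilon]^N$ for $k<k^*$, and*
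$$\mathbb P(k^*=k\mid\mathcal F_{t_0})\le e^{-\pi\theta\ell_k/2}\qquad(1\le k<\infty).$$

### A. Choosing the herd

For $\alpha_t\equiv\alpha$, let $p_\alpha(x)$ be the infimum, over all rules, of the probability of herding at 0 when $x_1=x$.

**Theorem 1.** *Let $\mathcal W$ be a finite family of rooted matrices and let $\alpha_t\equiv\alpha$.*

*(i) Under every rule the agents herd almost surely.*

*(ii) For every $x\in(0,1)^N$,*
$$\lim_{\alpha\to0}\sqrt\alpha\,\log p_\alpha(x)=-2c\arcsin\sqrt{\gamma^*(x)} .$$

*(iii) If $\mathcal W$ is not fair, then $0<c<\infty$. If it is fair, then $c=0$, and every rule started from $\gamma\mathbf 1$ herds at 0 with probability $1-\gamma$.*

*Proof.* (i) Let $w_*$ be the least positive entry of a matrix in $\mathcal W$, and let $\varepsilon_j=\alpha w_*(1-\alpha)^j$. Fix $s$. At time $s+j$, consider the disjoint sets
$$H^0=\{i:x_{s+j,i}<\varepsilon_j\},\qquad H^1=\{i:x_{s+j,i}>1-\varepsilon_j\}.$$
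By (1), they can only shrink as $j$ increases.

Suppose that both are nonempty. A root of $W_{s+j}$ lies outside one of them, say $H^0$, so some $i\in H^0$ has an incoming edge from some $l\notin H^0$. With probability at least $\varepsilon_j$, agent $l$ takes action 1, and then $i$ leaves $H^0$. Hence one of the sets is empty at time $s+N$ with probability at least $\varepsilon_N^N$.

Lemma 2 and its mirror image now give $\mathbb P(\tau<\infty\mid\mathcal F_s)\ge\varepsilon_N^Ng_{\alpha,N}(1-\varepsilon_N)$ for all $s$. Lévy's zero–one law proves (i).

(ii) Fix $\gamma\in(0,1)$ and let $\alpha$ be small. If $\theta>c$ and $\max x\le\gamma$, then Lemmas 5(i) and 2 give
$$p_\alpha(x)\ge e^{-4NR}e^{-\theta\phi(\gamma)/\sqrt\alpha}. \tag{4}$$

Now let $0<\theta<c$ and $\min x\ge\gamma$. We build a rule from runs and pauses.

- A *run* applies Lemma 4(i) to consecutive blocks, until $\min x_t\notin[R\alpha,1-R\alpha]$ at the end of a block. It is *lost* if $\min x_t<R\alpha$ at that time, and the rule is arbitrary from then on.
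- A *pause* follows a run that is not lost. It uses any matrix until $\min x_t\le1-R\alpha$, and then a new run starts.

We begin with a run, or with a pause if $\min x>1-R\alpha$. At the end of a pause $\min x_t\ge1-(R+1)\alpha$, so every run starts with $\min x_t\ge\gamma$. Every run ends, by (i). Since $e^{-\theta u/\sqrt\alpha}$ is a supermartingale along its blocks and $\phi(R\alpha)\le\pi\sqrt{R\alpha}$, it is lost with conditional probability at most $e^{\pi\theta\sqrt R}e^{-\theta\phi(\gamma)/\sqrt\alpha}$.

By Lemma 2, each pause lasts forever with conditional probability at least $e^{-4NR}$. The expected number of runs is therefore at most $1+e^{4NR}$. A herd at 0 requires a lost run, so
$$p_\alpha(x)\le(1+e^{4NR})\,e^{\pi\theta\sqrt R}\,e^{-\theta\phi(\gamma)/\sqrt\alpha}. \tag{5}$$

It remains to pass to $\gamma^*=\gamma^*(x)$. Fix a small $\varepsilon>0$ and note that $A_t=e^{\alpha(W_t-I)}+O(\alpha^2)$. By the definition of $\gamma^*$ and the noise bound in Lemma 1, a fixed schedule of $O(1/\alpha)$ steps achieves $\min x_t\ge\gamma^*-\varepsilon$, except with probability $e^{-\Omega(1/\alpha)}$. From there we apply (5). If $c=0$, no upper bound is needed.

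Conversely, choose $j$ with $(1-\beta)^j<\varepsilon$. Under any rule, the product $\Phi$ of the matrices $A_t$ over the first $j$ $T_0$-blocks satisfies
$$\max\Phi x\le\min\Phi x+\varepsilon\le\gamma^*+\varepsilon+O(\alpha).$$
Hence $\max x_t\le\gamma^*+2\varepsilon$ at that time with probability at least $1/2$, and (4) applies. Letting $\theta\to c$ and $\varepsilon\to0$ proves (ii).

(iii) The statements about $c$ are in Lemma 3. Let $S$ be the sum of the column spaces of the matrices in $\mathcal W$. If $x_1=\gamma\mathbf 1$, then $x_t\in S$ for all $t$. Under (2), $\nu^T(W_t-I)$ vanishes on $S$, so $\nu^Tx_t$ is a bounded martingale. Its limit is the indicator of a herd at 1. ∎

### B. Delaying the herd

**Theorem 2.** *Let $\mathcal W$ be a finite family of rooted matrices and let $\alpha_t\equiv\alpha$. With the supremum taken over all rules and initial opinions,*
$$\lim_{\alpha\to0}\sqrt\alpha\,\log\sup\mathbb E\tau=\frac{\pi c}2 .$$

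*Proof.* Let $\theta>c$. By Lemma 5(ii), from any state the expected time to reach $\mathcal C(R\alpha)$ is at most $2\alpha^{-2}e^{\pi\theta/(2\sqrt\alpha)}$. After such a visit, wait for the first action that disagrees with the corner, and then start a new attempt.

The first disagreement occurs $j$ steps after the visit with probability at most $NR\alpha(1-\alpha)^j$. The expected time spent in a wait that ends is thus at most $NR/\alpha$. With conditional probability at least $e^{-4NR}$ the wait never ends, and then the herd has formed. Therefore
$$\mathbb E\tau\le1+e^{4NR}\big(2\alpha^{-2}e^{\pi\theta/(2\sqrt\alpha)}+NR/\alpha\big).$$

The lower bound is trivial if $c=0$. Otherwise take $0<\theta<c$, start at $\frac12\mathbf 1$, and use the rule of Lemma 6. For $n=\lfloor\frac12e^{\pi\theta/(2\sqrt\alpha)}\rfloor$, we have $x_{t_n}\in[\varepsilon,1-\varepsilon]^N$ with probability at least $1/2$. On this event,
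$$\tau\ge t_n-\alpha^{-1}\log(1/\varepsilon)\ge\alpha^{-1}\big(nT-\log(1/\varepsilon)\big).$$
Let $\theta\to c$ in both bounds. ∎

If the step size decreases, a long delay can become permanent. The threshold is analogous to Hajek's for simulated annealing [14], with $\sqrt{\alpha_t}$ as the temperature.

**Theorem 3.** *Let $\mathcal W$ be a finite family of rooted matrices, and let $\alpha_t=\kappa/\log^2t$ for all large $t$, where $\kappa>0$.*

*(i) If $\kappa>(\pi c/2)^2$, the agents herd almost surely under every rule.*

*(ii) If $\kappa<(\pi c/2)^2$, then under some rule, with positive probability, all opinions stay forever in a compact subinterval of $(0,1)$.*

*Proof.* Put $b=\pi\theta/(2\sqrt\kappa)$, so that $e^{-\pi\theta/(2\sqrt{\alpha_t})}=t^{-b}$ for large $t$.

(i) Choose $\theta>c$ with $b<1$, and let $s_{j+1}=s_j+\lceil\alpha_{s_j}^{-2}\rceil$. For large $j$, the interval $[s_j,s_{j+1}]$ is $(\alpha_{s_j},\eta)$-regular. By Lemma 5(ii), it contains a visit to $\mathcal C(R\alpha_{s_j})$ with conditional probability at least $s_j^{-b}$.

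Since $s_j=j^{1+o(1)}$, the conditional Borel–Cantelli lemma gives infinitely many visits. At each late visit, $\mathbb P(\tau<\infty\mid\mathcal F_t)\ge e^{-8NR}$ by Lemma 2. Lévy's zero–one law completes the argument.

(ii) Choose $\theta<c$ with $b>1$. Consider the action sequence in which all agents take action 1 when $x_{t,1}<1/2$, and action 0 otherwise. Along it $x_t\to\frac12\mathbf 1$, and each initial segment has positive probability.

We may therefore choose $t_0$ so large that the hypotheses of Lemma 6 hold with positive probability and $\sum_{t\ge t_0}t^{-b}<1$. Then $\mathbb P(k^*=\infty)>0$. Within one block, the distance from an opinion to 0 or 1 shrinks by a factor of at most $e^{2T+1}$, so the conclusion holds at all times. ∎

### C. Small changes of trust

The constant becomes explicit when the controller may only perturb a given matrix.

**Theorem 4.** *Let $W$ be rooted, with stationary vector $\nu$. Let $\mathcal D$ be a finite nonempty set of matrices such that $\mathcal W_\epsilon=\{W+\epsilon D:D\in\mathcal D\}$ consists of stochastic matrices for small $\epsilon>0$. Then*
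$$\lim_{\epsilon\to0}\frac{c(\mathcal W_\epsilon)}{\epsilon}=\frac{2\,\mathbb E\max_{D\in\mathcal D}\nu^TDG}{\|\nu\|_2^2},\qquad G=\int_0^\infty e^{r(W-I)}(W-\mathbf 1\nu^T)\,dB_r .$$

*Proof.* We use a perturbed test function, as in [15]. For small $\epsilon$ the matrices in $\mathcal W_\epsilon$ are rooted. Since $D\mathbf 1=0$, the Lipschitz function $\mu(y)=\max_D\nu^TDy$ is invariant under shifts along $\mathbf 1$.

Fix $\delta>0$. Mollifying $\mu\pm2\delta(1+\operatorname{osc})$ gives shift-invariant smooth functions $\mu_\pm$ with bounded first and second derivatives, such that
$$\delta(1+\operatorname{osc}y)\le\pm(\mu_\pm(y)-\mu(y))\le3\delta(1+\operatorname{osc}y).$$
Put $\bar\mu_\pm=\mathbb E\mu_\pm(G)=\mathbb E\mu(G)+O(\delta)$.

Let $P_r$ be the semigroup of $\mathcal L_W$. Modulo $\mathbf 1$, the corresponding diffusion forgets its starting point exponentially fast and converges in law to $G$. Hence
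$$\psi_\pm=\int_0^\infty(P_r\mu_\pm-\bar\mu_\pm)\,dr$$
is shift-invariant, has bounded first and second derivatives, and solves $\mathcal L_W\psi_\pm=\bar\mu_\pm-\mu_\pm$.

Let $V_\pm(y)=\nu^Ty+\epsilon\psi_\pm(y)$. While $W+\epsilon D$ is in use, the process $V_\pm(y_r)$ has quadratic variation rate $\|\nu\|_2^2+O(\epsilon)$ and drift
$$\epsilon\big(\nu^TDy-\mu_\pm(y)+\bar\mu_\pm\big)+O\big(\epsilon^2(1+\operatorname{osc}y)\big).$$
For small $\epsilon$, the drift of $V_+$ is thus at most $\epsilon\bar\mu_+$ under every control. Consider also the control that switches to a maximizing $D$ whenever $\nu^TDy$ falls to $\mu(y)-\delta/2$. Its switching times cannot accumulate, by continuity of paths, and under it the drift of $V_-$ is at least $\epsilon\bar\mu_-$.

Put $\theta=\epsilon\vartheta$ with $\vartheta>0$ fixed. The exponential martingale of $-\theta V_\pm$ gives the following as $T\to\infty$, for each small $\epsilon$.

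- If $\vartheta<2\bar\mu_-/\|\nu\|_2^2$, then $\mathbb Ee^{-\theta V_-(y_T)}\to0$ under the control just described.
- If $\vartheta>2\bar\mu_+/\|\nu\|_2^2$, then $\mathbb Ee^{-\theta V_+(y_T)}\to\infty$ uniformly over controls.

We have $|V_\pm(y)-\min y|\le C(1+\operatorname{osc}y)$. By Hölder's inequality and Lemma 3(i), the first case gives $J_T(\theta')\to0$ for all $0<\theta'<\theta$, so $c\ge\theta$. The second gives $J_T(\theta')\to\infty$ for all $\theta'>\theta$, so $c\le\theta$ by submultiplicativity. Let $\delta\to0$. ∎

As an example, let $W=(1-\lambda)I+\lambda\mathbf 1\mathbf 1^T/N$ with $0<\lambda<1$. Suppose that the platform may feature one agent $j$ in each round, by adding $\epsilon\mathbf 1(e_j-\mathbf 1/N)^T$ to $W$. Then $G$ is $(1-\lambda)/\sqrt{2\lambda}$ times a standard normal vector $Z$ with its average removed, and
$$c\sim\epsilon\,N(1-\lambda)\sqrt{2/\lambda}\;\mathbb E\max_jZ_j\qquad(\epsilon\to0).$$
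The coefficient of $\epsilon$ grows like $N\sqrt{\log N}$. In this sense a larger crowd is easier to steer.

## V. Discussion

The exponent $1/\sqrt\alpha$ has a simple interpretation. Random actions keep the opinions about $\sqrt\alpha$ apart. By favoring agents whose opinions happen to be high, the controller turns this disagreement into a drift of order $\alpha^{3/2}$ per step. The variance per step is of order $\alpha^2$, and the ratio of the two sets the exponent. Near the opinion $\gamma$ this ratio carries the factor $(\gamma(1-\gamma))^{-1/2}$, whose integral is the arcsine.

All limits above are taken with $N$ and $\mathcal W$ fixed. We have not settled the critical case of Theorem 3, and we have no closed formula for $c$ beyond first order. Families containing a matrix that is not rooted are also left open, since Lemma 1 fails for them.

## VI. Conclusions

With a constant step size, the almost sure herding established in [2] survives arbitrary feedback switching among finitely many rooted trust matrices. The unpredictability of the herd survives as $\alpha\to0$ only for fair families. For every other family, however close its members are, a controller can select the herd with a failure probability exponentially small in $1/\sqrt\alpha$. The same constant determines how long the herd can be delayed and how fast the step size must decrease for it to be prevented.

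## Appendix

*Proof of Lemma 1.* Stochastic matrices do not increase $\operatorname{osc}$, so for the first claim we may take $T=T_0$. Some $W\in\mathcal W$ is used at times whose step sizes add up to at least $2N$. These times contain $N$ consecutive groups, each with total step size at least 1.

Entrywise, $A_t\ge(1-\alpha_t)I$ always, and $A_t\ge(1-\alpha_t)(I+\alpha_tW)$ at those times. Hence $\Phi_{s'}\ge e^{-2T_0-1}(I+W)^N$. Since $W$ is rooted, $\Phi_{s'}$ has a column whose entries are all at least some $\beta=\beta(\mathcal W)>0$. This gives the contraction.

For the second claim, let $M_t=\sum_{r=s}^{t-1}\alpha_rW_r(a_r-x_r)$. Then
$$n_{t+1}-M_{t+1}=A_t(n_t-M_t)+(A_t-I)M_t .$$
Since $\|A_t-I\|\le2\alpha_t$, we obtain
$$\|n_t\|\le(2T+2)\max_{s\le r\le t}\|M_r\|. \tag{6}$$
Each coordinate of $M$ is a martingale with increments bounded by $\alpha_r$, and $\sum\alpha_r^2\le(T+1)\alpha_s$. The maximal Azuma–Hoeffding inequality finishes the proof. ∎

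*Proof of Lemma 2.* While all actions are 0, we have $x_t=b_tx_s$ with $b_t=\prod_{r=s}^{t-1}(1-\alpha_r)$, whatever the rule. The probability is therefore at least $\prod_{t\ge s}(1-\gamma b_t)^N$, which proves the first claim. Under the second hypothesis, $b_t/\alpha_t-b_{t+1}/\alpha_{t+1}\ge b_t/2$, so $\sum b_t\le2/\alpha_s$. Now use $1-z\ge e^{-2z}$ for $0\le z\le1/2$. ∎

*Proof of Lemma 3.* (i) On a time interval $[r,r']$, write $y_{r'}=\Phi y_r+n$, where $\Phi$ is the stochastic transition matrix of $\dot y=(W_r-I)y$. If the interval has length $T_0$, the Peano–Baker series gives $\Phi\ge e^{-T_0}e^{2NW}$ for the most frequently used $W$. So $\Phi$ contracts $\operatorname{osc}$ by a factor $1-\beta$, after decreasing $\beta$ if necessary.

The argument for (6) also applies. It shows that $\|n\|$ has Gaussian tails, uniformly over controls and over intervals of bounded length.

Cut $[0,T]$ backwards from $T$ into intervals of length $T_0$, the earliest possibly shorter, with noise terms $n_0,n_1,\dots$. Then
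$$\operatorname{osc}y_T\le2\sum_j(1-\beta)^j\|n_j\|,$$
and Jensen's inequality bounds the exponential moments. We also obtain $\mathbb E\|y_T\|\le C_0T$ for $T\ge1$, with $C_0$ independent of the control.

If one control is followed by a second that uses only the subsequent increments of $B$, then
$$y_{T+T'}=\Phi'y_T+y'_{T'}, \tag{7}$$
where $(\Phi',y'_{T'})$ is independent of $y_T$. Since $\min y_{T+T'}\ge\min y_T+\min y'_{T'}$, submultiplicativity follows.

(ii) If $0<\theta<c$, Jensen's inequality gives $J_T(\theta)<1$ for some $T$, and then $J_{kT}(\theta)\to0$.

For the other claims, let $b>0$ and $Z=\exp(-b\mathbf 1^TB_T-Nb^2T/2)$. Under $Z\,d\mathbb P$, the process $B_r+br\mathbf 1$ is a Brownian motion with the same filtration as $B$. Since $W_r\mathbf 1=\mathbf 1$, the solution of (3) driven by it, with the same control, is $y_r+br\mathbf 1$. Jensen's inequality under this measure gives, for $T\ge1$,
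$$\log\mathbb Ee^{-\theta\min y_T}\ge T\big(\theta(b-C_0)-Nb^2/2\big).$$
Taking $b=2C_0$ and using submultiplicativity shows that $c\le2NC_0$.

Now let $c<\theta_1<\theta$, and define $q$ by $2/q+\theta_1/\theta=1$. For every control, Hölder's inequality and (i) give
$$\begin{aligned}1\le J_T(\theta_1)&\le e^{-\theta_1bT}\,\mathbb E\big[Z\,e^{\theta_1\operatorname{osc}y_T}e^{-\theta_1\max y_T}\big]\\&\le C\,e^{-\theta_1bT+(q-1)Nb^2T/2}\big(\mathbb Ee^{-\theta\max y_T}\big)^{\theta_1/\theta}.\end{aligned}$$
For small $b$ the exponential factor tends to zero, which proves the last claim.

(iii) Suppose that (2) holds. Then $y_r$ stays in the sum of the column spaces, and $\nu^Ty_r$ is a martingale. Thus $\mathbb E\min y_T\le0$ and $J_T\ge1$, so $c=0$.

Suppose that $\mathcal W$ is not fair. Let $\nu$ be the stationary vector of some $W^0\in\mathcal W$, and choose $W,W'$ with $\nu^T(W'-I)W\ne0$. For small $r>0$, the vector $h^T=\nu^T(e^{r(W'-I)}-I)$ satisfies $h^TW\ne0$.

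Use $W$ on $[0,1]$. Then $y_1$ is a centered Gaussian vector, and $h^Ty_1$ has positive variance. On $(1,1+r]$, use $W'$ if $h^Ty_1>0$, and use $W^0$ otherwise. This gives
$$\mathbb E\,\nu^Ty_{1+r}=\mathbb E(h^Ty_1)^+>0 .$$
Next use $W^0$ until a large time $L$. Since $\mathbb Ey_L\to(\mathbb E\nu^Ty_{1+r})\mathbf 1$ as $L\to\infty$, we can fix $L$ and $\delta>0$ with $\mathbb Ey_L\ge\delta\mathbf 1$.

Repeat this control independently. By (7), $\mathbb Ey_{kL}\ge k\delta\mathbf 1$, and by (i), $\mathbb E\min y_{kL}>0$ for large $k$. Hence $J_{kL}(\theta)<1$ for small $\theta>0$, and $c>0$. ∎

*Proof of Lemma 4.* We use the following standard theorem [16, Ch. 4, Theorems 5.2 and 6.1]. For bounded Lipschitz $f$, the value function of the problem of minimizing $\mathbb Ef(y_T)$ in (3) is a viscosity solution of
$$\partial_rF+\min_{W\in\mathcal W}\mathcal L_WF=0,\qquad F(T,\cdot)=f. \tag{8}$$
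It is the only solution of at most linear growth that satisfies
$$|F(r,y)-F(r',y')|\le C\big(\|y-y'\|+(1+\|y\|+\|y'\|)|r-r'|^{1/2}\big). \tag{9}$$

*Step 1: reduction to equal opinions.* The minimal expected value of a function of $x_{s'}$ is computed by backward induction, minimizing over $W$ at each step. Couple the actions from two states by common uniform variables. This coupling preserves the coordinatewise order, so a nonincreasing terminal function has a nonincreasing minimal value. It therefore suffices to treat $x_s=\gamma\mathbf 1$, with $\gamma=\min x_s$ in (i) and $\gamma=\max x_s$ in (ii).

Choose $T\ge T_0$ by Lemma 3(ii), so that the diffusion satisfies the desired inequality strictly. If no $R,\eta$ work, there is a sequence of counterexamples with $\alpha\to0$, with $\alpha_t/\alpha\to1$ uniformly on the block, and with
$$h:=\sqrt\alpha/\sigma\to0,\qquad\text{where }\sigma^2=\gamma(1-\gamma).$$
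It suffices to show that along such a sequence, for $m=\min$ and for $m=\max$,
$$\min_{\text{rules}}\mathbb Ee^{-\theta(\phi(m(x_{s'}))-\phi(\gamma))/\sqrt\alpha}\longrightarrow\inf_{\text{controls}}\mathbb Ee^{-\theta m(y_T)}. \tag{10}$$

*Step 2: bounded terminal functions.* Put $Y_t=(x_t-\gamma\mathbf 1)/(\sigma\sqrt\alpha)$. Its state space contains $[-1/h,1/h]^N$, and
$$Y_{t+1}-Y_t=\alpha_t(W_t-I)Y_t+\xi_t .$$
Here $\xi_t$ is a martingale difference with $\|\xi_t\|\le h$. Its conditional covariance is $(\alpha_t^2/\alpha)W_t\Sigma_tW_t^T$, where $\Sigma_t$ is diagonal and
$$|(\Sigma_t)_{ii}-1|=\big|x_{t,i}(1-x_{t,i})/\sigma^2-1\big|\le h|Y_{t,i}| .$$

For bounded Lipschitz $f$, let $F_t(Y)$ be the minimal expected value of $f(Y_{s'})$ given $Y_t=Y$. Under the coupling of Step 1, the expected $\ell^1$ distance between two states grows by a factor of at most $1+N\alpha_t$ per step. So the functions $F_t$ are uniformly Lipschitz.

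The drift and covariance bounds and Gronwall's inequality show that, from $Y_t=Y$,
$$\mathbb E\|Y_{t'}-Y\|\le C(1+\|Y\|)\Big(\sum_{t\le j<t'}\alpha_j\Big)^{1/2}.$$
Thus (9) holds uniformly on the time scale $r=\sum_{s\le j<t}\alpha_j$. Every subsequence has a further subsequence converging locally uniformly to a bounded function $F$ that satisfies (9) and $F(T,\cdot)=f$.

We identify $F$ by the argument of Barles and Souganidis [17]. For a smooth test function $\psi$ and a choice $W_t=W$, Taylor's formula gives, locally uniformly,
$$\mathbb E[\psi(r+\alpha_t,Y_{t+1})\mid Y_t]-\psi(r,Y_t)=\alpha_t\big((\partial_r+\mathcal L_W)\psi(r,Y_t)+o(1)\big).$$
A strict local extremum of $F-\psi$ is a limit of local extrema of $F_t-\psi$, and the increments of $Y$ tend to zero locally uniformly. Evaluating the backward recursion at these extrema yields the two viscosity inequalities for (8). By uniqueness,
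$$\min_{\text{rules}}\mathbb Ef(Y_{s'})\to\inf_{\text{controls}}\mathbb Ef(y_T). \tag{11}$$

*Step 3: exponential terminal functions.* Stop $Y$ when its norm first exceeds $z$. Each coordinate of the stopped martingale $\sum\xi_t$ has increments at most $h$ and predictable quadratic variation at most $V=(T+1)(1+hz)$. By Freedman's inequality [18], it ever exceeds a level $a$ with probability at most $e^{-a^2/(2(V+ha))}$. Together with (6), this gives
$$\mathbb P(\|Y_{s'}\|>z)\le2Ne^{-z^2/(C(1+hz))}.$$
As $h\to0$, every fixed exponential moment of $\|Y_{s'}\|$ is therefore eventually bounded, uniformly over rules. The same holds for $\|y_T\|$ over controls.

Finally, $(\phi(\gamma+\sigma\sqrt\alpha z)-\phi(\gamma))/\sqrt\alpha$ converges to $z$ locally uniformly. Its absolute value is at most $2|z|$, since for $x>\gamma$
$$\phi(x)-\phi(\gamma)\le\frac{2(\sqrt{1-\gamma}-\sqrt{1-x})}{\sqrt\gamma}\le\frac{2(x-\gamma)}\sigma,$$
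and symmetrically for $x<\gamma$. Apply (11) to $f=\min\{e^{-\theta m},L\}$ and let $L\to\infty$. This proves (10). ∎

*Proof of Lemma 5.* Take $\theta'\in(c,\theta)$, and take $T,R,\eta$ from Lemma 4(ii) for $\theta'$. We decrease $\eta$ as needed.

(i) Let $t_0=s,t_1,\dots$ be the endpoints of consecutive $T$-blocks. The process $2^{-k}e^{-\theta'v(x_{t_k})/\sqrt\alpha}$, stopped when $\max x_{t_k}\notin[R\alpha,1-R\alpha]$, is a submartingale bounded by 1. With $n=\lceil\alpha^{-2/3}\rceil$, we obtain
$$e^{-\theta'\phi(\gamma)/\sqrt\alpha}\le\mathbb P(\max x_{t_k}<R\alpha\text{ for some }k\le n\mid\mathcal F_s)+e^{-\theta'\phi(1-R\alpha)/\sqrt\alpha}+2^{-n}.$$
For small $\alpha$, the last two terms add up to less than half the left side. The $n$ blocks take $O(\alpha^{-5/3})$ steps, so (i) follows.

(ii) Choose $\varepsilon>0$ with $\theta'\phi(\frac12+\varepsilon)<\pi\theta/2$. By Lemma 1, after a fixed number of blocks we have $\operatorname{osc}x_t\le\varepsilon$ with probability at least $1/2$. Then either $\max x_t\le\frac12+\varepsilon$ or $\min x_t\ge\frac12-\varepsilon$. Apply the estimate in (i) with $\gamma=\frac12+\varepsilon$, or its mirror image. ∎

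*Proof of Lemma 6.* Take $\theta'\in(\theta,c)$, and take $T,R$ from Lemma 4(i) for $\theta'$. Choose $\varepsilon<1/4$ so small that
$$\omega=\max\{\phi(\varepsilon),\ \phi(\tfrac12+\varepsilon)-\pi/2\}$$
satisfies $\theta'(\pi/2-2\omega)>\pi\theta/2$. For small $\eta$, Lemma 4 applies to every block with $\alpha=\alpha_{t_k}$, and $R\alpha_{t_k}\le\varepsilon$.

Call a block *good* if its noise is at most $\beta\varepsilon/2$. Let $k^*$ be the first $k\ge1$ such that $x_{t_k}\notin[\varepsilon,1-\varepsilon]^N$ or the block ending at $t_k$ is not good. By Lemma 1 and induction, $\operatorname{osc}x_{t_k}\le\varepsilon$ for $k<k^*$.

For $k<k^*$, use the rule of Lemma 4(i) on the next block if $\min x_{t_k}+\max x_{t_k}\le1$, and use its mirror image otherwise. Put $d_k=\max_i|\phi(x_{t_k,i})-\pi/2|$. In the first case, $d_k=\pi/2-u(x_{t_k})$ and $\max x_{t_k}\le(1+\varepsilon)/2$. If the next block is good, then $\max x_{t_{k+1}}\le\frac12+\varepsilon$, and so
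$$d_{k+1}\le\max\{\pi/2-u(x_{t_{k+1}}),\ \omega\}.$$
The second case is symmetric.

Let $Z_k$ be the expectation of $e^{\theta'\ell_kd_k}$ over the event that $k^*\ge k$ and the block ending at $t_k$ is good. Put $Z_0=e^{\theta'\ell_0d_0}\le e^{\theta'\ell_0\omega}$. Since $d_{k+1}\le\pi/2$, Lemma 4(i) gives
$$Z_{k+1}\le\tfrac12e^{\pi\theta'\eta/2}Z_k+e^{\theta'\ell_{k+1}\omega}\le\tfrac34Z_k+e^{\theta'\ell_{k+1}\omega}$$
for small $\eta$. As $\ell_k$ is nondecreasing, $Z_k\le4e^{\theta'\ell_k\omega}$.

If $k^*=k$ and the last block is good, then $d_k\ge\pi/2-\omega$. Markov's inequality and Lemma 1 yield
$$\mathbb P(k^*=k\mid\mathcal F_{t_0})\le4e^{-\theta'\ell_k(\pi/2-2\omega)}+2Ne^{-\beta^2\varepsilon^2\ell_{k-1}^2/(4C_T)}.$$
For small $\eta$, this is at most $e^{-\pi\theta\ell_k/2}$. ∎
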